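\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{alg}{Algorithm}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\nF}[1]{\|#1\|_F}
\newcommand{\nd}[1]{\|#1\|_{\diamond}}
\newcommand{\nt}[1]{\|#1\|_{\triangle}}

\begin{document}
\begin{center}
\LARGE Linear Recursive Feature Machines converge to\\ optimal interpolants of low-rank matrices
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

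\begin{abstract}
Overparametrized models often fit noisy data exactly and still find the low-dimensional structure behind it. The linear Recursive Feature Machine (lin-RFM) is a simple algorithm in which to study this effect. Radhakrishnan, Belkin and Drusvyatskiy showed that its fixed points are critical points of a spectral objective, typically a nonconvex one. We determine which critical point the algorithm finds. Under a deterministic condition that covers Gaussian sensing and matrix completion, lin-RFM started at the identity converges linearly to a strict local minimizer, which we compute to first order in the noise. The reweighting function stays fixed, and the algorithm is not given the rank. For a $d_1\times d_2$ matrix of rank $r$, $n$ measurements and noise variance $\nu^2$, the limit has squared error
\[
(1+o(1))\,\nu^2\Big(\frac{r(d_1+d_2-r)}{n}+\frac{n}{d_1d_2}\Big).
\]
We prove that no interpolating estimator improves on this, even in the constant. The result applies to the SVD-free log-determinant iteration and to all larger powers, with the offset chosen in an explicit window.
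\end{abstract}

\section{Introduction}

A model that interpolates noisy data has two tasks. It must find the few directions that carry the signal, and it must store the noise where it does little harm. Recursive Feature Machines~\cite{RBPB} address the first task by alternating between fitting a predictor and reweighting the inputs with its average gradient outer product (AGOP). We show that, for linear predictors, the same mechanism performs both tasks optimally.

Radhakrishnan, Belkin and Drusvyatskiy~\cite{RBD} introduced lin-RFM to recover a low-rank matrix $Y$ from linear measurements $(A_i,y_i)$. The algorithm depends on a positive function $\phi$ applied to the AGOP. Their main theorem says that every fixed point is a first-order critical point of
\begin{equation}\label{eq:obj}
\min_Z\ F(Z):=\sum_j\psi(\sigma_j(Z))\quad\text{subject to }\langle A_i,Z\rangle=y_i\ \text{ for all }i,
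\qquad \psi(s)=\int_0^s\frac{u\,du}{\phi(u^2)^2}.
\end{equation}
For $\phi(s)=(s+\epsilon)^\alpha$ with $\alpha>\frac14$, this problem is nonconvex. The theorem leaves open whether the iterates converge, whether the limit is a minimizer, and whether it is close to $Y$. We answer all three questions for the same algorithm, with one fixed $\phi$ and the identity as initialization. Our contributions are the following.

\begin{enumerate}
\item {\bf (The limit of lin-RFM)} For a general class of $\phi$, and under a deterministic condition on the data, the iterates converge linearly to a strict local minimizer of~\eqref{eq:obj}. We give a formula for this limit, up to a bias term and a lower-order noise term (Theorem~\ref{thm:main}).
\item {\bf (Recovery without a schedule)} Let $d=d_1+d_2$. Without noise, a fixed SVD-free $\phi$ reaches any prescribed accuracy from $O(r^2d)$ Gaussian measurements. The number of measurements does not depend on the accuracy (Corollary~\ref{cor:noiseless}).
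\item {\bf (Exact risk)} With noise, we obtain the error displayed in the abstract for every power $\alpha\ge\frac12$, in both Gaussian sensing and matrix completion (Theorem~\ref{thm:risk}). On the unobserved entries, lin-RFM is as accurate as an oracle that knows the tangent space at $Y$.
\item {\bf (Optimality)} A matching local minimax lower bound holds for all interpolating estimators (Theorem~\ref{thm:lower}).
\end{enumerate}

\paragraph{Paper outline.} Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:main} states the deterministic theorem, and Section~\ref{sec:risk} applies it to random measurements and proves the lower bound. Section~\ref{sec:summary} discusses what remains open. The deterministic theorem is proved in Appendices~\ref{app:prelim}--\ref{app:proof}.

\subsection{Related work on reweighted least squares and interpolation}\label{sec:related}

\paragraph{Iteratively reweighted least squares.} For powers $\phi$, lin-RFM is IRLS-$p$ with $p=2-4\alpha$ and constant smoothing~\cite{RBD}. In the convex case $p=1$, global recovery with decreasing smoothing goes back to~\cite{FRW,MF}, and K\"ummerle, Masak and St\"oger~\cite{KMS} recently proved a global linear rate. For $p<1$, the results we know of concern limit points~\cite{MF,LXY}, or prove fast convergence of two-sided variants from a small neighborhood of $Y$~\cite{KS,KM}. Cheng, Kiani, Lu and Radhakrishnan~\cite{CKLR} control the whole trajectory of ridge-regularized lin-RFM in multi-output regression, for the convex choice $\alpha=\frac14$. Our analysis starts at the identity and covers nonconvex objectives, including $p\le0$.

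\paragraph{Interpolation of noisy data.} Muthukumar, Vodrahalli, Subramanian and Sahai~\cite{MVSS} identified the error that every interpolant must pay, which is our term $\nu^2n/(d_1d_2)$. They also built order-optimal interpolants for sparse regression by first estimating the signal and then interpolating the residual. Our proof compares the limit of lin-RFM with a two-stage interpolant of this kind. For the interpolant of minimum nuclear norm, \cite{CLG} bounds the error by the noise level and \cite{ZDKS} gives sufficient conditions for consistency. The other term in our risk is the tangent-space oracle error of~\cite{CPnoise}. Chen, Fan, Ma and Yan~\cite{CFMY} attain it in matrix completion with a debiased estimator, which does not interpolate and needs fewer samples than our theorem.

\paragraph{Nonconvex penalties.} Concave penalties were proposed to remove shrinkage bias in~\cite{FL}, and the idea of offsetting their concavity by restricted strong convexity is developed in~\cite{LW}. Problem~\eqref{eq:obj} has no loss term, so in our argument the curvature comes from the quadratic part of $\psi$ near zero. We compute it with the eigenvector expansion used to prove Klein's trace inequality. The descent step is the standard majorization argument of~\cite{FRW,MF}.

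\section{Lin-RFM algorithm and its limit}\label{sec:main}

\subsection{Problem setup}

Let $Y=U\Sigma V^\top\in\R^{d_1\times d_2}$ have rank $r$, and put $d=d_1+d_2$. We choose units so that
\[
\sigma_r(Y)=1,\qquad \sigma_1(Y)\le\kappa .
\]
We observe $y=\cA(Y)+\xi$, where $\cA(Z)=(\langle A_i,Z\rangle)_i$ and the $A_i$ are linearly independent. Let $P$ be the orthogonal projection onto their span. Fix $\theta\in(0,1)$, which in applications is the sampling ratio $n/(d_1d_2)$, and set
\[
Q=P/\theta,\qquad N=\theta^{-1}\cA^\dagger\xi .
\]
A matrix $Z$ is an \emph{interpolant} if $\cA(Z)=y$, or equivalently $PZ=PY+\theta N$.

We write $\|M\|$ for the operator norm and $\|M\|_{(j)}=(\sum_{i\le j}\sigma_i(M)^2)^{1/2}$. Singular values are in decreasing order and padded with zeros. For $U',V'$ with $r$ orthonormal columns, let $\cT(U',V')=\{U'X_1^\top+X_2V'^\top\}$. The tangent space at $Y$ is $\cT=\cT(U,V)$. It has dimension $r(d-r)$, and $P_\cT$ denotes the projection onto it.

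\begin{assumption}\label{ass}
There are $\delta>0$ and an integer $L\in[2,2/\theta]$ such that
\begin{itemize}
\item[(A1)] $\nF{PX}^2\le L\theta\nF{X}^2$ for all $X$ of rank at most $rL$;
\item[(A2)] $\nF{P_\cT(Q-I)X}\le\delta\nF X$ for all $X\in\cT$;
\item[(A3)] $\|(Q-I)(U\Xi V^\top)\|_{(r)}\le\delta\sqrt r\,\|\Xi\|$ for all $\Xi\in\R^{r\times r}$.
\end{itemize}
\end{assumption}

If $P/\sqrt\theta$ has restricted isometry constant $\delta\le1$ at rank $4r$, the assumption holds with $L=2$. For $L=\lceil1/\theta\rceil$, condition (A1) is automatic. This second choice will cover matrix completion.

\subsection{Lin-RFM algorithm}

\begin{tcolorbox}
\begin{alg}[Lin-RFM~\cite{RBD}] Start from $M_0=I$. For $t=0,1,2,\dots$, compute
\begin{align*}
&\textit{Step 1:}\quad W_t=\argmin_W\nF W^2\ \text{ subject to }\langle A_iM_t,W\rangle=y_i\text{ for all }i,\qquad Z_t=W_tM_t;\\
&\textit{Step 2:}\quad M_{t+1}=\phi(Z_t^\top Z_t).
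\end{align*}
\end{alg}
\end{tcolorbox}

Multiplying $\phi$ by a constant does not change $Z_t$, so we take $\phi(0)=1$. Put $w(s)=\phi(s^2)^2$, so that $\psi'(s)=s/w(s)$. We consider penalties that are nearly quadratic below a scale $\tau$ and grow at most linearly above it.

\begin{definition}
Let $\tau>0$ and $B\ge1$. A nondecreasing $C^1$ function $\phi$ on $[0,\infty)$ with $\phi(0)=1$ is \emph{$(\tau,B)$-admissible} if
\[
\psi''(s)\ge1-s^2/\tau^2\quad\text{for }0\le s\le\tau,\qquad
\psi'(s)\le B\tau\ \text{ and }\ s\psi''(s)\ge-B\tau\quad\text{for }s\ge B\tau .
\]
\end{definition}

\begin{lemma}\label{lem:examples}
The following functions are admissible with $B=7$:
\[
\phi(s)=(1+s/\epsilon)^\alpha,\quad\alpha\ge\tfrac14,\quad\tau^2=\frac{\epsilon}{6\alpha};
\qquad\quad
\phi_m(s)=\big(1+(s/\epsilon)^m\big)^{1/2},\quad m=1,2,\dots,\quad\tau^2=\frac\epsilon4 .
\]
\end{lemma}
\begin{proof}
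Let $u=s^2/\epsilon$. For powers, $\psi''=(1+u)^{-2\alpha}-4\alpha u(1+u)^{-2\alpha-1}\ge1-6\alpha u$. Bernoulli's inequality gives $(1+u)^{2\alpha}\ge(4\alpha u)^{1/2}$ and $(1+u)^{2\alpha+1}\ge(4\alpha u/3)^{3/2}$. Since $s=\tau\sqrt{6\alpha u}$, we get $\psi'\le2\tau$ and $s\psi''\ge-4\sqrt6\,(3/4)^{3/2}\tau\ge-7\tau$.

For $\phi_m$, we have $\psi''=1/w-2mu^m/w^2$. If $u\le\frac14$, this is at least $1-(2m+1)u^m\ge1-4u$. If $u\ge4$, then $\psi'\le s/u\le\tau$ and $s\psi''\ge-4m\tau u^{1/2-m}\ge-2\tau$.
\end{proof}

The next iterate depends on $M_t$ only through $M_t^2$. Hence $\phi_m$ needs no SVD, just like the half-integer powers in~\cite{RBD}.

\subsection{Convergence and expansion of the limit}

The theorem involves the noise level $\eta$, the bias $b$, the total perturbation $\beta$, the size $H$ of the data, and the rescaled threshold $T$:
\[
\eta=\|N\|_{(r)},\qquad b=\frac{\sqrt r}{\theta\,w(1/4)},\qquad \beta=\delta\sqrt r+\eta+b,\qquad H=\sqrt r+\sqrt\theta\,\nF N,\qquad T=\frac\tau\theta .
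\]

\begin{theorem}\label{thm:main}
There are $c,C>0$, depending only on $\kappa$ and $B$, with the following property. Suppose that Assumption~\ref{ass} holds, that $\phi$ is $(\tau,B)$-admissible, and that
\begin{equation}\label{eq:omega}
\omega:=T+\frac{\sqrt L\,\beta}{T}+\frac{\beta H}{rT^2}\le c .
\end{equation}
Then lin-RFM converges to a fixed point $Z_\star$, and the following hold.
\begin{itemize}
\item[(a)] $\nF{Z_t-Z_\star}^2\le C\beta^2(1-\theta/10)^{t-t_0}$ for all $t\ge t_0:=\lceil\log_2(1/\theta)\rceil+1$.
\item[(b)] $Z_\star$ is a strict local minimizer of~\eqref{eq:obj}.
\item[(c)] $\nF{Z_\star-Y-\cA^\dagger\xi-(I-P)P_\cT N}\le C(b+\omega\eta)$.
\end{itemize}
\end{theorem}

\paragraph{Remarks.} The first iterate $Z_0$ has $r$ singular values of order $\theta$, and the others are $O(\theta\beta)$. Condition~\eqref{eq:omega} places $\tau$ between the two groups. The proof shows that $\sigma_r(Z_t)$ at least doubles at each step until it reaches $\frac14$. All smaller singular values stay below $\tau$, where the weights are nearly constant. The residual is therefore interpolated with nearly minimal Frobenius norm.

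The theorem is deterministic, so the noise may be arbitrary and $\phi$ may depend on the data. Some bias is unavoidable for a positive $\phi$. Indeed, $Y$ can be a fixed point only if $\nabla F(Y)\in\range P$, which has probability zero for fewer than $d_1d_2$ Gaussian measurements.

\section{Recovery and optimal risk for random measurements}\label{sec:risk}

We consider two models with $n=\theta d_1d_2$. In both, the $\xi_i$ are independent $\mathcal N(0,\nu^2)$ variables, independent of $\cA$.
\begin{itemize}
\item[(G)] \emph{Gaussian sensing.} The matrices $A_1,\dots,A_n$ have independent $\mathcal N(0,1)$ entries.
\item[(M)] \emph{Matrix completion.} Each matrix $\sqrt{d_1d_2}\,e_ie_j^\top$ is included independently with probability $\theta$. The rows of $U$ and $V$ have squared norms at most $\mu r/d_1$ and $\mu r/d_2$, respectively.
\end{itemize}

\begin{lemma}\label{lem:models}
With probability at least $1-C/d$, Assumption~\ref{ass} holds with
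\[
L=2,\quad\delta=C\sqrt{rd/n}\quad\text{in (G)};\qquad\quad
L=\lceil1/\theta\rceil,\quad\delta=C\mu r\sqrt{d\log d/n}\quad\text{in (M)},
\]
provided $\delta<1$. Here $C$ is an absolute constant.
\end{lemma}
\begin{proof}
In (G), $P$ is a uniformly random projection of rank $n$. For fixed $X$ with $\nF X=1$ and $u\in(0,1)$, we have $\Pr(|\langle X,QX\rangle-1|>u)\le2e^{-cnu^2}$ by~\cite{DG}. The covering argument of~\cite[Theorem 2.3]{CP}, which uses a net of size $e^{Crd}$, gives restricted isometry at rank $4r$ with constant $C\sqrt{rd/n}$.

In (M), \cite[Theorem 4.1]{CR} gives $\|P_\cT(Q-I)P_\cT\|\le C\sqrt{\mu rd\log d/n}$ with the stated probability. This is (A2). The operator $Q-I$ is entrywise multiplication by a matrix $\Omega$ with independent centered entries, and $\|\Omega\|\le C\sqrt{d\log d/\theta}$ by the matrix Bernstein inequality. The norm $\|\Omega\circ(X_1X_2^\top)\|$ is at most $\|\Omega\|$ times the largest row norms of $X_1$ and $X_2$. Taking $X_1=U\Xi$ and $X_2=V$ gives (A3).
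\end{proof}

\subsection{Noiseless recovery}

\begin{corollary}\label{cor:noiseless}
Let $\nu=0$. Assume $n\ge Cr^2d$ in (G), or $n\ge C\mu(rd)^{3/2}\sqrt{\log d}$ in (M). Take $\epsilon=c_1\theta^2$ for a suitable constant $c_1$. With probability at least $1-C/d$, the conclusions of Theorem~\ref{thm:main} hold in each of the following cases.
\begin{itemize}
\item[(i)] $\phi=\phi_m$ with any $m\ge C\log(2r)$. Then $\nF{Z_\star-Y}\le C4^{-m}\nF Y$.
\item[(ii)] $\phi(s)=(1+s/\epsilon)^\alpha$ with $\alpha>\frac14$ and $\sqrt{Lr}\,\theta^{4\alpha-1}\le1/C$. Then $\nF{Z_\star-Y}\le C\theta^{4\alpha-1}\nF Y$.
\end{itemize}
The constants depend only on $\kappa$ and, in (ii), on $\alpha$.
\end{corollary}
\begin{proof}
Choose $c_1\le1/64$ so that the constant $T$ is at most $c/2$. Then $b\le\sqrt r\,\theta\,4^{-m}$ in (i), and $b\le\sqrt r\,\theta^{4\alpha-1}$ in (ii). Since $\eta=0$ and $H=\sqrt r$, condition~\eqref{eq:omega} holds once $\sqrt L\,(\delta\sqrt r+b)$ is below a constant. The hypotheses and Lemma~\ref{lem:models} ensure this. Now apply part (c), using $\nF Y\ge\sqrt r$.
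\end{proof}

\subsection{Exact risk of lin-RFM}

Let $d\to\infty$ with $\kappa$ bounded and $\nu\asymp\nF Y$. Write $f\ll g$ for $f/g\to0$. We assume
\begin{equation}\label{eq:regime}
\begin{aligned}
&r^2d\ll n\ll d_1d_2/\sqrt r&&\text{in (G)},\\
&d^{3/2}\sqrt{\log d}\ll n\ll d_1d_2/\sqrt{\log d},\quad r,\mu=O(1)&&\text{in (M)}.
\end{aligned}
\end{equation}
With $L$ and $\delta$ from Lemma~\ref{lem:models}, we choose $\epsilon$ in the window
\begin{equation}\label{eq:window}
\delta+Lr\delta^2\ \ll\ \frac{\epsilon}{\alpha\theta^2}\ \ll\ \min\Big\{1,\ \frac1\theta\sqrt{\frac{rd}n}\Big\}.
\end{equation}
Under~\eqref{eq:regime}, each term on the left is negligible relative to each term on the right, so the window is nonempty.

\begin{theorem}\label{thm:risk}
Let $\phi(s)=(1+s/\epsilon)^\alpha$ with $\alpha\ge\frac12$, and assume~\eqref{eq:regime} and~\eqref{eq:window}. With probability tending to one, the conclusions of Theorem~\ref{thm:main} hold. Moreover,
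\[
\nF{(I-P)(Z_\star-Y)}^2=(1+o_P(1))\,\nu^2\,\frac{r(d-r)}n,\qquad
\nF{P(Z_\star-Y)}^2=(1+o_P(1))\,\nu^2\,\frac n{d_1d_2}.
\]
The error $\nF{Z_\star-Y}^2$ is the sum of these two terms.
\end{theorem}
\begin{proof}
All eigenvalues of $\cA\cA^*$ equal $(1+o_P(1))d_1d_2$. This is exact in (M). In (G) it follows from $\theta\to0$ and the standard bounds on the singular values of a Gaussian matrix. Given $\cA$, the matrix $N$ is therefore centered Gaussian, with covariance between $(1\pm o_P(1))(\nu^2/n)Q$. Concentration of $\chi^2$ variables and (A2) give
\begin{equation}\label{eq:noise}
\nF{\theta N}^2=(1+o_P(1))\,\nu^2\theta,\qquad \nF{P_\cT N}^2=(1+o_P(1))\,\nu^2r(d-r)/n .
\end{equation}
We also have $\|N\|=O_P(\nu\sqrt{d/n})$. In (G) this follows from (A1) and a net of rank-one matrices. In (M) we use~\cite[Theorem 3.1]{BvH}: a matrix with independent $\mathcal N(0,v_{ij}^2)$ entries has expected norm at most a constant times the largest row or column norm of $(v_{ij})$ plus $\max_{ij}|v_{ij}|\sqrt{\log d}$. With probability tending to one, every row and column has $O(\theta d)$ observations, and the claim follows.

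Put $h=\nu\sqrt{rd/n}$, so that $h=O(\delta\sqrt r)$. Then $\eta=O_P(h)$ and $H=O_P(\sqrt r)$. Since $\alpha\ge\frac12$, Bernoulli's inequality gives $w(1/4)\ge1/(48\tau^2)$. Also $T^2=\epsilon/(6\alpha\theta^2)$. By~\eqref{eq:window},
\[
b\le48\sqrt r\,\theta T^2=o(h),\qquad \omega=O_P\big(T+\sqrt{Lr}\,\delta/T+\delta/T^2\big)=o_P(1).
\]
Theorem~\ref{thm:main}(c) and the bound $\nF{PP_\cT N}\le\sqrt{2\theta}\,\nF{P_\cT N}$ now give $\nF{(I-P)(Z_\star-Y)-P_\cT N}=o_P(h)$. Finally, $P(Z_\star-Y)=\theta N$. Both claims follow from~\eqref{eq:noise}.
\end{proof}

\paragraph{Remarks.} In (M), the first quantity is the error on the unobserved entries. In (G) with bounded rank and $\alpha=\frac12$, the choice
\[
\epsilon=\theta^2\,\frac{\|y\|^2}{n}\sqrt{\frac dn}\,\log\frac1{\theta+d/n}
\]
lies in the window with probability tending to one. It uses neither the rank, nor the scale of $Y$, nor the noise level.

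\subsection{Optimality among interpolating estimators}

\begin{theorem}\label{thm:lower}
Assume~\eqref{eq:regime} and fix $\gamma\in(0,1)$. There is a random rank-$r$ matrix $Y'$, independent of $(\cA,\xi)$ and with $\nF{Y'-Y}=o_P(1)$, for which the following holds. Every estimator $\hat Z$ that is computed from $\cA$ and $y=\cA(Y')+\xi$ and interpolates these data satisfies
\[
\nF{\hat Z-Y'}^2\ge(1-\gamma)\,\nu^2\Big(\frac{r(d-r)}n+\frac n{d_1d_2}\Big)
\]
with probability tending to one. In (M), $Y'$ has bounded incoherence with probability tending to one.
\end{theorem}
\begin{proof}
Let $V_\perp$ complete $V$ to an orthonormal basis, and let $\lambda$ be a large constant. Let $S_1\in\R^{d_1\times r}$ and $S_2\in\R^{(d_2-r)\times r}$ have independent $\mathcal N(0,\lambda\nu^2/n)$ entries. Define
\[
Y'=(U\Sigma+S_1)(V+V_\perp S_2\Sigma^{-1})^\top=Y+S_1V^\top+US_2^\top V_\perp^\top+S_1\Sigma^{-1}S_2^\top V_\perp^\top .
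\]
With $h=\nu\sqrt{rd/n}$, we have $\nF{S_i}=O_P(h)$ and $\sqrt L\,h\to0$. In (M), the largest row norm of $S_1$ and of $V_\perp S_2$ is $O_P(\sqrt{\log d/n})=o_P(d^{-1/2})$, so incoherence is preserved.

Condition on $\cA$ and on one of the two blocks. Then $Y'$ is an affine function of the other block. The linear part has norm $1+o_P(1)$, and its range lies in a tangent space that is $o_P(1)$-close in the sense of Lemma~\ref{lem:meas} in Appendix~\ref{app:prelim}. By part (c) of that lemma, its composition with $\cA$ has squared norm at most $(1+o_P(1))n$. The posterior of the unknown block is thus Gaussian, with covariance at least $(\nu^2/n)(1+1/\lambda+o_P(1))^{-1}I$.

Anderson's inequality says that a Gaussian measure gives the most mass to a ball when the ball is centered at the mean. Both blocks have dimension tending to infinity, because $\min(d_1,d_2)\ge n/d\gg r$. Hence all estimators $\hat S_1,\hat S_2$ satisfy
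\begin{equation}\label{eq:bayes}
\nF{\hat S_1-S_1}^2+\nF{\hat S_2-S_2}^2\ge\frac{1-o_P(1)}{1+1/\lambda}\cdot\frac{\nu^2r(d-r)}n .
\end{equation}
Take $X=(I-P)(\hat Z-Y)$, $\hat S_1=XV$ and $\hat S_2=V_\perp^\top X^\top U$. The left side of~\eqref{eq:bayes} is at most the squared norm of
\[
X-S_1V^\top-US_2^\top V_\perp^\top=(I-P)(\hat Z-Y')-P(Y'-Y)+S_1\Sigma^{-1}S_2^\top V_\perp^\top .
\]
The matrix $Y'-Y$ also lies in an $o_P(1)$-close tangent space, so the last two terms have norm $O_P(\sqrt\theta\,h+h^2)=o_P(h)$. Thus $\nF{(I-P)(\hat Z-Y')}^2$ obeys the lower bound in~\eqref{eq:bayes}. Interpolation forces $P(\hat Z-Y')=\theta N$. Add the first estimate of~\eqref{eq:noise} and take $\lambda$ large.
\end{proof}

\section{Summary and broader perspectives}\label{sec:summary}

\paragraph{Summary.} The fixed point theorem of~\cite{RBD} applies to all data and gives stationarity. Under Assumption~\ref{ass} and condition~\eqref{eq:omega}, we have strengthened its conclusion to linear convergence from the identity, strict local minimality, and an explicit formula for the limit. For random measurements, that limit has the smallest risk an interpolant can have.

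\paragraph{Broader perspectives.} The offset $\epsilon$ enters~\cite{RBD} as a technical device. In our analysis it has a statistical role: directions above the threshold are learned as features, and those below it absorb the noise.

Several questions remain. Although the risk is optimal, our sample sizes exceed the number of degrees of freedom by a factor of about $r$ in (G) and about $\sqrt d$ in (M). Our constants depend on the condition number. We do not claim that $Z_\star$ is a global minimizer of~\eqref{eq:obj}, and we do not address the conjecture of~\cite{RBD} on $\epsilon=0$.

\appendix

\section{Notation and measurement estimates}\label{app:prelim}

Throughout the appendices we assume the hypotheses of Theorem~\ref{thm:main}, with $c$ sufficiently small. Constants $C$ depend only on $\kappa$ and $B$, and constants $C_D$ may also depend on a parameter $D$. We often use
\[
\tau\le T\le\omega,\qquad \delta\le\sqrt L\,\beta\le\omega T,\qquad L\theta\le2 .
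\]

\paragraph{Subspaces.} Given $Z$, let $U_Z$ and $V_Z$ hold its $r$ leading singular vectors. Put $\Pi_Z=I-V_ZV_Z^\top$ and $\tail Z=Z\Pi_Z$. We measure the distance between $r$-dimensional subspaces by the Frobenius norm of the sines of the principal angles, which is a metric. In particular, let
\[
s_U(Z)=\nF{(I-U_ZU_Z^\top)U},\qquad s_V(Z)=\nF{\Pi_ZV}.
\]
A space $\cT(U',V')$ is \emph{$\zeta$-close} if $U'$ and $V'$ are within distance $\zeta/\sqrt L$ of $U$ and $V$.

Call $Z$ \emph{gapped} if $\sigma_r(Z)\ge\frac14$ and $\sigma_{r+1}(Z)\le\tau/2$. By Wedin's theorem~\cite{Wedin}, the leading subspaces of two gapped matrices $Z,Z'$ are within distance $C\nF{Z-Z'}$. Let $\cG$ be the closed set of gapped interpolants $Z$ for which $\cT(U_Z,V_Z)$ is $\frac1{20}$-close.

\paragraph{Norms.} Put $k=rL$ and define
\[
\nd M=\frac{\|M\|_{(k)}}{\sqrt L},\qquad \nt M=\nF{P_\cT M}+\nd M,\qquad [M]=\frac{\nt M}\theta+\frac{\nF M}{\sqrt\theta}.
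\]
Then $\nd M\le\|M\|_{(r)}$, $\|M\|\le\sqrt L\nd M$, $\sigma_{k+1}(M)\le\nd M/\sqrt r$ and $[M]\le3\nF M/\theta$. Splitting a matrix $S$ into its best rank-$k$ approximation and the remainder gives
\begin{equation}\label{eq:product}
\nF{MS}\le\sigma_1(S)\sqrt L\,\nd M+\sigma_{k+1}(S)\nF M .
\end{equation}

\begin{lemma}\label{lem:meas}
Let $\cT'$ be $\zeta$-close with $\zeta\le\frac1{20}$. For every matrix $M$ and every $X\in\cT'$:
\begin{itemize}
\item[(a)] $\nt{(Q-I)M}\le C\nF M/\sqrt\theta$;
\item[(b)] $\nF{X-P_\cT X}\le2\zeta\nF X/\sqrt L$ and $\big|\nF{P_{\cT'}M}-\nF{P_\cT M}\big|\le2\zeta\nd M$;
\item[(c)] $\big|\nF{PX}/\sqrt\theta-\nF X\big|\le(\delta+4\zeta)\nF X$;
\item[(d)] $\nt{(Q-I)X}\le C\nF X$ and $\nF{P_\cT(Q-I)X}\le(\delta+C\zeta)\nF X$.
\end{itemize}
Only (A1), (A2) and $\delta\le1$ are needed.
\end{lemma}
\begin{proof}
In the identity $\langle QM,X_0\rangle=\langle PM,PX_0\rangle/\theta$, take $X_0\in\cT$ and use (A2), or take $X_0$ of rank at most $k$ and use (A1). By duality,
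\begin{equation}\label{eq:dual}
\nt{QM}\le3\nF{PM}/\sqrt\theta .
\end{equation}
This proves (a).

Write $X=U'X_1^\top+X_2V'^\top$ with $\nF{X_i}\le\nF X$. Then $X^\perp=X-P_\cT X=(I-UU^\top)X(I-VV^\top)$ has rank at most $2r\le k$ and norm at most $2\zeta\nF X/\sqrt L$. Hence $\langle M,X\rangle\le(\nF{P_\cT M}+2\zeta\nd M)\nF X$. The same argument applies with $\cT$ and $\cT'$ exchanged, which proves (b).

By (A1), $\nF{PX^\perp}\le2\zeta\sqrt\theta\,\nF X$. By (A2), $\nF{PP_\cT X}$ lies between $(1\pm\delta)\sqrt\theta\,\nF{P_\cT X}$. These bounds give (c). Combined with~\eqref{eq:dual} and (A2), they also give (d).
\end{proof}

\section{Curvature and gradient of the objective}

Write $K=\phi(Z^\top Z)^2\succeq I$. This matrix commutes with $\Pi_Z$, and $\nabla F(Z)=ZK^{-1}$. Since $w$ is nondecreasing, $\psi''\le1$ and $0\le\psi'\le B\tau$ on all of $[0,\infty)$.

Integrating the first admissibility condition gives $1/w(s)\ge1-s^2/(3\tau^2)$, and so $w(s)\le1+s^2/\tau^2$, for $s\le\tau$. Suppose that $\nd{\tail Z}\le D\theta\beta'$, where $\beta'\le\beta$ and $D\omega\le\frac12$. Then $S=\Pi_Z(K-I)$ satisfies
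\begin{equation}\label{eq:flat}
\sigma_{r+1}(Z)\le D\omega\tau,\qquad \sigma_1(S)\le D^2\omega^2,\qquad \sigma_{k+1}(S)\le\frac{D^2\beta'^2}{rT^2}\le\frac{D^2\omega\beta'}H .
\end{equation}

We measure the failure of stationarity by
\[
\rho(Z)=\inf_{\Lambda\in\range P}\,[\nabla F(Z)-\Lambda].
\]
The set $\cG$ need not be convex, but $F$ satisfies a strong convexity inequality between any two of its points.

\begin{lemma}\label{lem:curv}
Let $Z,Z'$ be gapped and put $\Delta=Z'-Z$. Then $\nF{\nabla F(Z')-\nabla F(Z)}\le\nF\Delta$. If $Z,Z'\in\cG$, then
\begin{align}
F(Z')-F(Z)&\ge\langle\nabla F(Z),\Delta\rangle+\tfrac\theta{20}\nF\Delta^2,\label{eq:sc}\\
F(Z')-F(Z)&\ge\tfrac\theta{40}\nF\Delta^2-8\theta\rho(Z)^2 .\label{eq:trap}
\end{align}
\end{lemma}
\begin{proof}
Extend $\psi$ evenly and put $\mathcal D(a,a')=\psi(a')-\psi(a)-\psi'(a)(a'-a)$. Suppose that each of $a,a'$ has modulus at most $\tau/2$ or at least $\frac14$. There are three cases.
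\begin{itemize}
\item If both moduli are at most $\tau/2$, then $\frac34\le\psi''\le1$ between them, so $\mathcal D\ge\frac38(a'-a)^2$.
\item If $|a'-a|\ge\frac18$, then $|\psi'|\le B\tau$ gives $\mathcal D\ge-2B\tau|a'-a|\ge-16B\tau(a'-a)^2$.
\item Otherwise the segment between them lies in $\{|s|\ge\frac18\}$, where $-8B\tau\le\psi''\le1$. Again $\mathcal D\ge-16B\tau(a'-a)^2$.
\end{itemize}
In each case we also have $|\psi'(a')-\psi'(a)|\le|a'-a|$.

Let $(a_i,u_i)$ be the eigenpairs of the dilation $\hat Z=\left(\begin{smallmatrix}0&Z\\Z^\top&0\end{smallmatrix}\right)$, and let $(a_j',u_j')$ be those of $\hat Z'$. We have $\Tr\psi(\hat Z)=2F(Z)$, and $\psi'(\hat Z)$ is the dilation of $\nabla F(Z)$. For any function $f$,
\[
u_i^\top\big(f(\hat Z')-f(\hat Z)\big)u_j'=\big(f(a_j')-f(a_i)\big)\langle u_i,u_j'\rangle .
\]
Comparing $f=\psi'$ with the identity function proves the Lipschitz bound. Expanding in the two eigenbases also gives
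\[
2\big(F(Z')-F(Z)-\langle\nabla F(Z),\Delta\rangle\big)=\sum_{i,j}\mathcal D(a_i,a_j')\langle u_i,u_j'\rangle^2
\ge\tfrac38\big(\nF{\Delta_1}^2+\nF{\Delta_2}^2\big)-32B\tau\nF\Delta^2,
\]
where $\Delta_1=(I-U_ZU_Z^\top)\Delta\Pi_{Z'}$ and $\Delta_2=(I-U_{Z'}U_{Z'}^\top)\Delta\Pi_Z$.

Now let $Z,Z'\in\cG$. Choose $i\in\{1,2\}$ to minimize $e=\nF{\Delta_i}$. The matrix $X=\Delta-\Delta_i$ is the orthogonal projection of $\Delta$ onto a $\frac1{20}$-close tangent space. Since $P\Delta=0$, Lemma~\ref{lem:meas}(c) gives
\[
\tfrac12\sqrt\theta\,\nF X\le\nF{PX}=\nF{P\Delta_i}\le e,\qquad\text{and so}\qquad \theta\nF\Delta^2\le5e^2 .
\]
Therefore $F(Z')-F(Z)-\langle\nabla F(Z),\Delta\rangle\ge(\frac38-80BT)e^2\ge e^2/4$, which proves~\eqref{eq:sc}.

For $\Lambda\in\range P$ and $M=\nabla F(Z)-\Lambda$, Lemma~\ref{lem:meas}(b) gives
\[
|\langle\nabla F(Z),\Delta\rangle|=|\langle M,\Delta\rangle|\le\nt M\nF X+\nF M\,e\le2\sqrt\theta\,[M]\,e .
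\]
Hence $F(Z')-F(Z)\ge e^2/4-2\sqrt\theta\,\rho(Z)e\ge e^2/8-8\theta\rho(Z)^2$, which proves~\eqref{eq:trap}.
\end{proof}

\begin{lemma}\label{lem:grad}
Let $D\ge1$, $D\omega\le\frac12$ and $0\le\beta'\le\beta$. Suppose that $Z$ is gapped, that $\cT(U_Z,V_Z)$ is $\frac1{20}$-close, and that
\[
\|Z\|\le2\kappa,\qquad \nd{\tail Z}\le D\theta\beta',\qquad \nF{\tail Z}\le D\sqrt\theta\,H .
\]
Then $[\nabla F(Z)-\tail Z]\le C_D(b+\omega\beta')$.
\end{lemma}
\begin{proof}
We have $\nabla F(Z)-\tail Z=ZK^{-1}(I-\Pi_Z)-M$, where $M=(\tail Z)SK^{-1}$ and $S$ is as in~\eqref{eq:flat}. The first term has Frobenius norm at most $2\kappa\sqrt r/w(1/4)=2\kappa\theta b$.

By~\eqref{eq:flat}, $\nd M\le C_D\omega\theta\beta'$. Since $M$ is orthogonal to $\cT(U_Z,V_Z)$, Lemma~\ref{lem:meas}(b) gives $\nt M\le2\nd M$. Finally, \eqref{eq:product} and~\eqref{eq:flat} give $\nF M\le C_D\omega(\sqrt L\,\theta+\sqrt\theta)\beta'\le C_D\omega\sqrt\theta\,\beta'$.
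\end{proof}

\section{Analysis of one step of lin-RFM}

Let $Z^+$ denote the iterate that follows $Z$. It minimizes $\langle Z'K^{-1},Z'\rangle$ over interpolants $Z'$. Equivalently, it is the unique interpolant with $Z^+K^{-1}\in\range P$.

\begin{lemma}\label{lem:step}
There are constants $C_0\ge\kappa$ and $C$ such that the following holds for every $D\ge1$, provided $\omega$ is small enough in terms of $D$, $\kappa$ and $B$. Suppose that
\[
x:=\sigma_r(Z)>0,\qquad s_V(Z)\le D\beta,\qquad \nd{\tail Z}\le C_0D\theta\beta .
\]
Then:
\begin{itemize}
\item[(a)] $\nd{\tail Z^+}\le C_0D\theta\beta$ and $\sigma_r(Z^+)\ge\min\{2x,\frac14\}$;
\item[(b)] $s_U(Z^+)\le C\beta$ and $s_V(Z^+)\le s_V(Z)+C\theta(1+1/x)\,(s_V(Z)+\beta)$;
\item[(c)] if $x\ge\frac14$, then $Z^+\in\cG$ and $\rho(Z^+)\le C_D\beta$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $\Pi=\Pi_Z$ and $s=s_V(Z)$, and note that $\nF{Y\Pi}\le\kappa s$. In this proof, $o(1)$ denotes a quantity bounded by $\omega$ times a function of $D,C_0,\kappa,B$. Constants $C$ depend on neither $D$ nor $C_0$.

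\emph{A formula for the update.} Let $\Lambda=Z^+K^{-1}\in\range P$. We have $PZ^+=Z_0=PY+\theta N$, so $\nF\Lambda^2\le\langle\Lambda,\Lambda K\rangle=\langle\Lambda,Z_0\rangle$. Hence
\begin{equation}\label{eq:lam}
\nF\Lambda\le\nF{Z_0}\le C\sqrt\theta\,H .
\end{equation}
Define
\[
X=\Lambda(K-I),\qquad E=N+(Q-I)(Y-X),\qquad \Gamma=(I+\theta(K-I))^{-1},\qquad G=\theta K\Gamma .
\]
The constraint $\Lambda+PX=PY+\theta N$ reads $\Lambda=\theta(Y+E-X)$. Solving for $\Lambda$ gives
\begin{equation}\label{eq:formula}
\Lambda=\theta(Y+E)\Gamma,\qquad Z^+=(Y+E)G,\qquad X=(Y+E)(I-\Gamma).
\end{equation}
The matrices $\Gamma$ and $G$ lie between $0$ and $I$ and commute with $\Pi$. On $\range\Pi$, we have $G\preceq2\theta I$ by~\eqref{eq:flat}. On $\range V_Z$, we have $\theta\Gamma\preceq I/w(x)$ and $G\succeq gI$, where $g=\theta w(x)/(1-\theta+\theta w(x))$. Since $\theta w(x)\ge x/(BT)\ge8x$,
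\begin{equation}\label{eq:g}
g\ge\theta,\qquad g\ge\min\{4x,\tfrac12\},\qquad 1/g\le1+1/x .
\end{equation}

\emph{The size of $E$.} Put $a=\nF{P_\cT E}$ and $a'=\nd E$. Split $X=(Y+E)J+X\Pi$, where $J=(I-\Gamma)(I-\Pi)$ satisfies $0\preceq J\preceq I$. Then
\begin{equation}\label{eq:E}
E=N+(Q-I)\big(Y(I-J)\big)-(Q-I)(EJ)-(Q-I)(X\Pi).
\end{equation}
We estimate the four terms in turn.
\begin{itemize}
\item We have $\nt N\le3\eta$.
\item The matrix $Y(I-J)$ lies in $\cT$ and has norm at most $\kappa\sqrt r$. By (A2) it contributes at most $\kappa\beta$ to $a$. It equals $U\Xi V^\top-YJ(I-VV^\top)$ with $\|\Xi\|\le\kappa$, and the last matrix lies in $\cT$ and has norm at most $\kappa s$. By (A3) and Lemma~\ref{lem:meas}(d), the contribution to $a'$ is at most $CD\beta$.
\item The space $\cT'=\cT(U,V_Z)$ is $o(1)$-close and contains $EJ$. By Lemma~\ref{lem:meas}(b), $\nF{EJ}\le\nF{P_{\cT'}E}\le a+o(1)a'$. By Lemma~\ref{lem:meas}(d), this term contributes $o(1)(a+a')$ to $a$ and $Ca+o(1)a'$ to $a'$.
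\item By~\eqref{eq:formula}, $\nd{\Lambda\Pi}\le\theta(\kappa D\beta+a')$. Apply~\eqref{eq:product} to $X\Pi=(\Lambda\Pi)\,\Pi(K-I)$, using~\eqref{eq:flat} and~\eqref{eq:lam}. This gives
\begin{equation}\label{eq:XPi}
\nF{X\Pi}\le o(1)\sqrt\theta\,(\beta+a').
\end{equation}
By Lemma~\ref{lem:meas}(a), the last term contributes $o(1)(\beta+a')$ to each of $a$ and $a'$.
\end{itemize}
Altogether, $a\le C\beta+o(1)(a+a')$ and $a'\le CD\beta+Ca+o(1)a'$. For small $\omega$, these inequalities imply
\begin{equation}\label{eq:Ebound}
\nF{EV_Z}+\nF{U^\top E}\le2\nF{P_{\cT'}E}\le C\beta,\qquad \nd E\le C_1D\beta,
\end{equation}
where $C_1$ depends on neither $D$ nor $C_0$. We fix $C_0=2(\kappa+C_1)$.

\emph{Proof of (a).} Let $R=\tail Z^+$. Since $Z^+(I-\Pi)$ has rank at most $r$, we have $\sigma_j(R)\le\sigma_j(Z^+\Pi)$ for all $j$. Therefore
\[
\nd R\le\nd{(Y+E)\Pi G}\le2\theta(\kappa+C_1)D\beta=C_0D\theta\beta .
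\]
In particular, $\|R\|=o(1)\theta$.

Put $G_1=V_Z^\top GV_Z\succeq gI$. By~\eqref{eq:Ebound}, both $U^\top YV_Z$ and $U^\top(Y+E)V_Z$ have smallest singular value at least $\frac12$. Since $U^\top Z^+V_Z=U^\top(Y+E)V_ZG_1$, we get $\sigma_r(Z^+)\ge g/2\ge\min\{2x,\frac14\}$.

\emph{Proof of (b).} Let $\Pi^+=\Pi_{Z^+}$, $u=\nF{V_Z^\top\Pi^+}$ and $\ell=s_U(Z^+)$. Formula~\eqref{eq:formula} gives
\begin{align*}
(I-U_{Z^+}U_{Z^+}^\top)(Y+E)V_ZG_1&=RV_Z,\\
U^\top(Y+E)V_ZG_1V_Z^\top\Pi^+&=U^\top R-U^\top(Y+E)\Pi G\Pi^+ .
\end{align*}
Here $\nF{RV_Z}\le\|R\|u$ and $\nF{U^\top R}\le\|R\|\ell$. Taking norms, and using $g\ge\theta$ and~\eqref{eq:Ebound}, we obtain
\[
\ell/2\le C\beta+o(1)u,\qquad gu/2\le o(1)\theta\ell+2\theta(\kappa s+C\beta).
\]
Hence $u\le C(\theta/g)(s+\beta)$ and $\ell\le C\beta$. Since $s_V(Z^+)\le s+u$, part (b) follows from~\eqref{eq:g}.

\emph{Proof of (c).} Parts (a) and (b), together with~\eqref{eq:flat}, show that $Z^+\in\cG$. Moreover, $\|Z^+\|\le\|Y+E\|\le2\kappa$ and $\nF R\le\nF{\Lambda K\Pi}\le2\nF\Lambda$. By~\eqref{eq:lam} and Lemma~\ref{lem:grad}, $[\nabla F(Z^+)-R]\le C_D\beta$. It remains to bound $[R-\Lambda]$.

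By~\eqref{eq:formula} and~\eqref{eq:Ebound},
\[
\nF{\Lambda V_Z}\le\frac{C\sqrt r}{w(1/4)}=C\theta b,\qquad \nF{U^\top\Lambda\Pi}+\nd{\Lambda\Pi}\le C_D\theta\beta .
\]
Lemma~\ref{lem:meas}(b) then gives $\nt\Lambda\le C_D\theta\beta$ and $\nt R\le2\nd R\le C_D\theta\beta$. The matrix $R-\Lambda-X\Pi=(R-Z^+)+X(I-\Pi)$ has rank at most $2r\le k$. Using~\eqref{eq:XPi}, we conclude that
\[
\nF{R-\Lambda}\le\sqrt L\,\nd{R-\Lambda}+2\nF{X\Pi}\le C_D\sqrt\theta\,\beta .
\]
Thus $[R-\Lambda]\le C_D\beta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We use Lemma~\ref{lem:step} with two values of $D$. Both depend only on $\kappa$ and $B$, so one choice of $c$ suffices.

\paragraph{Step 1: the iterates enter $\cG$.} We have $Z_0=\theta(Y+E_0)$ with $E_0=N+(Q-I)Y$, and (A3) gives $\|E_0\|_{(r)}\le\kappa\beta$. Consequently,
\[
\sigma_r(Z_0)\ge\theta/2,\qquad \|\tail Z_0\|_{(r)}\le\kappa\theta\beta,\qquad s_V(Z_0)\le\|Y\Pi_{Z_0}\|_{(r)}\le2\kappa\beta .
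\]
As long as Lemma~\ref{lem:step} applies, it gives $\sigma_r(Z_t)\ge\min\{2^{t-1}\theta,\frac14\}$ and
\[
s_V(Z_{t+1})+\beta\le\big(1+C(5\theta+2^{1-t})\big)\big(s_V(Z_t)+\beta\big).
\]
Here $C$ does not depend on $D$, and $\sum_{t<t_0}(5\theta+2^{1-t})\le20$. Put $D_1=(2\kappa+1)e^{20C}$. By induction, the hypotheses of the lemma hold with $D=D_1$ for all $t\le t_0$. Since $\sigma_r(Z_{t_0-1})\ge\frac14$, part (c) of the lemma gives
\[
Z_{t_0}\in\cG,\qquad \rho(Z_{t_0})\le C\beta .
\]

\paragraph{Step 2: the iterates stay in $\cG$.} The function $u\mapsto\psi(\sqrt u)$ has nonincreasing derivative $1/(2\phi(u)^2)$. Hence $F$ is a concave function of $Z^\top Z$, and
\[
F(Z')\le F(Z)+\tfrac12\big(\langle Z'K^{-1},Z'\rangle-\langle ZK^{-1},Z\rangle\big).
\]
For $Z=Z_t$, the iterate $Z_{t+1}$ minimizes the right side over interpolants. Compare it with $Z'=Z_t-(I-P)\nabla F(Z_t)$ and use $K\succeq I$. This gives
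\begin{equation}\label{eq:descent}
F(Z_{t+1})\le F(Z_t)-\tfrac12\nF{(I-P)\nabla F(Z_t)}^2 .
\end{equation}
By~\eqref{eq:trap}, every $Z\in\cG$ with $F(Z)\le F(Z_{t_0})$ satisfies $\nF{Z-Z_{t_0}}\le18\rho(Z_{t_0})\le C\beta$. By Wedin's theorem, every such $Z$ has $s_V(Z)\le D_2\beta$, for a constant $D_2\ge D_1$.

Suppose that $t\ge t_0$ and that $Z_t\in\cG$ satisfies the hypotheses of Lemma~\ref{lem:step} with $D=D_2$. The lemma puts $Z_{t+1}$ in $\cG$ and preserves the bound on the tail. Then~\eqref{eq:descent} and the preceding paragraph give $s_V(Z_{t+1})\le D_2\beta$. By induction, all iterates from $t_0$ on lie in $\cG$ and satisfy these hypotheses.

\paragraph{Step 3: linear convergence.} The iterates are bounded, so they have a limit point $Z_\star\in\cG$. By~\eqref{eq:descent}, $\nabla F(Z_\star)\in\range P$, so $Z_\star$ is a fixed point. Inequality~\eqref{eq:sc} based at $Z_\star$ gives
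\begin{equation}\label{eq:growth}
F(Z)-F(Z_\star)\ge\tfrac\theta{20}\nF{Z-Z_\star}^2\qquad\text{for all }Z\in\cG .
\end{equation}
The same inequality based at $Z_t$ gives $F(Z_t)-F(Z_\star)\le\frac5\theta\nF{(I-P)\nabla F(Z_t)}^2$. By~\eqref{eq:descent}, the gap $F(Z_t)-F(Z_\star)$ therefore shrinks by a factor $1-\theta/10$ at each step $t\ge t_0$. By~\eqref{eq:trap}, the gap at time $t_0$ is at most $C\theta\beta^2$. Together with~\eqref{eq:growth}, this proves (a).

\paragraph{Step 4: location of the limit.} We construct an explicit, nearly stationary point of $\cG$. Let $\tilde X$ be the best rank-$r$ approximation of $Y+N$. Put $\Delta=\tilde X-Y$ and $M=N-\Delta=\tail(Y+N)$. Then
\[
\|M\|_{(r)}\le\eta,\qquad \nF\Delta\le\sqrt2\,\|\Delta\|_{(r)}\le3\eta,\qquad \max\{s_U(\tilde X),s_V(\tilde X)\}\le\nF\Delta .
\]
The spaces $\tilde\cT=\cT(U_{\tilde X},V_{\tilde X})$ and $\cT(U_{\tilde X},V)$ are thus $3\omega$-close. The matrix $M$ is orthogonal to the first, and $\Delta$ lies in the second. With $E'=(Q-I)\Delta$, Lemma~\ref{lem:meas}(b) and (d) give
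\begin{equation}\label{eq:tilde}
\nd{E'}\le C\eta,\qquad \nF{P_{\tilde\cT}E'}\le C\omega\eta,\qquad
\nF{\Delta-P_\cT N}\le\nF{\Delta-P_\cT\Delta}+\nF{P_\cT M}\le C\omega\eta .
\end{equation}
Define
\[
\tilde\Lambda=\theta N-P\Delta=\theta(M-E')\in\range P,\qquad
\tilde Z=\tilde X+\tilde\Lambda=Y+\theta N+(I-P)\Delta,\qquad
\bar Z=\tilde Z-P_{\tilde\cT}\tilde\Lambda .
\]
Then $\tilde Z$ is an interpolant, and $\nF{\tilde Z-\bar Z}\le C\theta\omega\eta$ by~\eqref{eq:tilde}. We have $\nd{\tilde\Lambda}\le C\theta\eta$, and Lemma~\ref{lem:meas}(c) gives $\nF{\tilde\Lambda}\le C\sqrt\theta\,H$.

The matrix $\tilde\Lambda-P_{\tilde\cT}\tilde\Lambda$ obeys the same two bounds, so its operator norm is at most $C\omega\tau$. Its row and column spaces are orthogonal to those of $\tilde X$. It is therefore the tail of $\bar Z$, and Lemma~\ref{lem:grad} applies to $\bar Z$ with $\beta'=\eta$. By Weyl's inequality and Wedin's theorem, $\tilde Z\in\cG$. The Lipschitz bound of Lemma~\ref{lem:curv} now gives
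\[
\rho(\tilde Z)\le[\nabla F(\tilde Z)-\nabla F(\bar Z)]+[\nabla F(\bar Z)-\tail\bar Z]+[P_{\tilde\cT}\tilde\Lambda]\le C(b+\omega\eta).
\]
By~\eqref{eq:growth}, $F(Z_\star)\le F(\tilde Z)$. Hence~\eqref{eq:trap} gives $\nF{Z_\star-\tilde Z}\le18\rho(\tilde Z)$. With the last bound in~\eqref{eq:tilde} and $\theta N=\cA^\dagger\xi$, this proves (c).

\paragraph{Step 5: local minimality.} Step 4 gives $\sigma_r(Z_\star)\ge1-C\beta>\frac14$. Letting $t\to\infty$ in Step 2 gives $\sigma_{r+1}(Z_\star)\le C\omega\tau$ and $\max\{s_U(Z_\star),s_V(Z_\star)\}\le C\beta$. All inequalities defining $\cG$ are thus strict at $Z_\star$, so $\cG$ contains every interpolant near $Z_\star$. Part (b) follows from~\eqref{eq:growth}. \qed

\end{document}
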